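\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\rd}{\mathrm{read}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\bn}{\mathcal{B}}
\newcommand{\IP}{\mathbf{I^P}}
\newcommand{\IO}{\mathbf{I^O}}
\newcommand{\pp}{\ensuremath{\mathsf{PP}}}
\newcommand{\nppp}{\ensuremath{\mathsf{NP^{PP}}}}
\newcommand{\conppp}{\ensuremath{\textrm{co-}\mathsf{NP^{PP}}}}
\newcommand{\npnppp}{\ensuremath{\mathsf{NP^{NP^{PP}}}}}
\newcommand{\pnppp}{\ensuremath{\mathsf{P^{NP^{PP}}}}}
\newcommand{\mindep}{\textsc{MAP-independence}}
\newcommand{\maxmindep}{\textsc{Maximum MAP-independence}}
\newcommand{\gapmindep}{\textsc{Gap MAP-independence}}
\newcommand{\amajsat}{\textsc{A-Majsat}}
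\newcommand{\eamajsat}{\textsc{EA-Majsat}}
\newcommand{\partamajsat}{\textsc{Partition-free A-Majsat}}

\newcommand{\dproblem}[3]{
\begin{quote}
\begin{flushleft}
\noindent #1\\
\textbf{Instance: }#2.\\
\textbf{Question: }#3?
\end{flushleft}
\end{quote}}

\begin{document}

\begin{frontmatter}

\title{Maximum MAP-independence in Bayesian networks: completeness and a sharp approximation threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A MAP explanation in a Bayesian network is MAP-independent from a set of unobserved variables if no observation of these variables could overturn it. Kwisthout proved that testing a given set is \conppp-complete. He left open the complexity of finding a largest such set, and conjectured that an underlying satisfiability problem, \partamajsat, is \npnppp-complete. We prove this conjecture, and we extend the \conppp-completeness theorem to a dichotomy. Given $N$ candidate variables, consider distinguishing the case that the explanation is MAP-independent from some set of at least $N-N^a$ of them from the case that every set of at least $N^b$ of them can overturn it. For all rational $0<a,b<1$ this problem is \conppp-complete if $a+b\leq 1$, and \npnppp-complete if $a+b>1$. Hardness holds with one binary hypothesis variable, without evidence and without ties. Consequently, in a network with $|\mathbf{V}|$ nodes, both the largest irrelevant set and the smallest relevant set are \npnppp-hard to approximate within a factor $|\mathbf{V}|^{1-\varepsilon}$. The exponent is optimal.
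\end{abstract}

\begin{highlights}
\item \partamajsat\ and \maxmindep\ are \npnppp-complete.
\item The gap version of the latter problem jumps from \conppp-complete to \npnppp-complete exactly at the line $a+b=1$.
\end{highlights}

\end{frontmatter}

\section{Introduction}

A physician who is shown the most probable diagnosis for a patient may well ask how much that diagnosis owes to the tests that were never ordered. If no outcome of these tests could change it, they can be left out of the discussion. If some outcome could, this belongs in any justification of the diagnosis. Kwisthout \cite{Kwisthout23} formalized the distinction for Bayesian networks under the name {\em MAP-independence}. A concise justification then consists of a small set of relevant variables, together with the assurance that the remaining ones are jointly irrelevant.

This raises two computational questions: how hard is it to {\em verify} that a set is irrelevant, and how hard is it to {\em choose} a large irrelevant set? The main theorem of \cite{Kwisthout23} answers the first question by showing that a threshold formulation of it is \conppp-complete. For the second question, \maxmindep, that paper gives an \npnppp\ upper bound and a reduction from a new problem, \partamajsat, whose \npnppp-completeness it leaves as a conjecture. Renooij \cite{Renooij22} and Valero-Leal and colleagues \cite{Valero23} subsequently developed structural properties of MAP-independence and methods to search for relevant sets. To our knowledge the conjecture has remained open, and no bounds on approximability have been given. Completeness results are known for neighbouring notions, such as the same-decision probability \cite{Choi12}, which concerns a given set of variables, and probabilistically relevant inputs of a classifier \cite{Waeldchen21}, which concern a given assignment. The difficulty in our setting is that a set is chosen first and all of its assignments have to be considered afterwards.

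In this paper we prove the conjecture (Theorem~\ref{thm:partition}). We then ask how far the problem can be relaxed before its complexity drops, and we find an exact answer (Theorem~\ref{thm:gap}). Suppose that an instance with $N$ candidate variables either has an irrelevant set that omits at most $N^a$ of them, or has no irrelevant set of size $N^b$ or more. Telling these cases apart is \npnppp-complete when $a+b>1$ and \conppp-complete when $a+b\leq1$. In the latter range we strengthen Kwisthout's hardness result as well: verifying that a set of $N$ variables is irrelevant remains \conppp-hard when, in the negative case, {\em any} $N^{\varepsilon}$ of its members suffice to overturn the explanation. In the former range we conclude that even an oracle for MAP does not help to approximate the optimum, unless $\npnppp=\pnppp$.

Our approach to approximation descends from the work of Umans \cite{Umans99}, continued by Ta-Shma, Umans and Zuckerman \cite{TUZ07}. They obtained $\Sigma_2^p$-hardness of approximation for minimization problems by encoding an existential witness with a disperser, in such a way that a short list of candidate witnesses can be recovered. We use this idea together with a graph construction of Wigderson and Zuckerman \cite{WZ99}, and with the device of guessing exact counts, as used by Tor\'an \cite{Toran91}. Two further obstacles are specific to our problem. Variables outside the chosen set are averaged out rather than fixed. Moreover, the universal quantifier has no variables of its own, so it must be exercised through an arbitrary small subset of the candidates.

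Section~\ref{sec:Prelim} fixes notation and states the results we rely on. Section~\ref{sec:Sets} discusses irrelevant sets and gives two tools for controlling them. Section~\ref{sec:Formal} defines the computational problems, proves the two theorems, and compares them with a simple algorithm. Section~\ref{sec:Conclusion} concludes.

\section{Preliminaries and notation}
\label{sec:Prelim}

A Bayesian network $\bn$ consists of a directed acyclic graph on a set $\mathbf{V}$ of discrete variables and an explicit table of rational conditional probabilities for each variable. We write $\mathbf{H}$ for the hypothesis variables and $\mathbf{e}$ for the observed values of the evidence variables $\mathbf{E}$. The other variables are called intermediate. A MAP explanation is an assignment $\mathbf{h}$ to $\mathbf{H}$ that maximizes $\pr(\mathbf{h},\mathbf{e})$. The probability of a partial assignment can be computed exactly in polynomial time with a \pp-oracle, and the decision variant of MAP is \nppp-complete \cite{Park04}.

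All reductions are polynomial-time many-one reductions. A promise problem is {\em complete} for a class if some language in the class agrees with it on all instances that satisfy the promise, and every language in the class reduces to such instances. For a Boolean formula $\phi(x,y,z)$ with $x,y,z\in\{0,1\}^n$, let $\#\phi(x,y)$ be the number of $z$ that satisfy it.

\dproblem{\eamajsat}
{A Boolean formula $\phi(x,y,z)$ with $x,y,z\in\{0,1\}^n$}
{Does some $x$ satisfy $\#\phi(x,y)>2^{n-1}$ for all $y$}

\noindent This problem is \npnppp-complete, and the variant \amajsat, in which $x$ is absent, is \conppp-complete \cite{Wagner86,Toran91}. Adding unused variables does not affect the answer. This justifies the use of blocks of equal length, and it lets us assume that $n$ exceeds both the length of $\phi$ and any given constant.

We write $[N]=\{0,\ldots,N-1\}$, identify bit strings with integers where convenient, and write $\mathbf{1}[P]$ for the indicator of a statement $P$. For a bit $v$ we put $\hat v=2v-1$. Circuits have fan-in at most two, and the size $|C|$ of a circuit counts its inputs and its gates.

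A {\em signed circuit} $T(u,z)$ has its output in $\{-1,0,1\}$, encoded by two bits. It {\em represents} the function $f(u)=\sum_z T(u,z)$, and we call $z$ its summation bits. As for gap-definable functions \cite{FFK94}, represented functions can be negated and added with linear overhead. To add, use one more summation bit to select between $T_1(u,z_1)\mathbf{1}[z_2=0]$ and $T_2(u,z_2)\mathbf{1}[z_1=0]$. The {\em Boolean version} of $T$ has one additional input $c$, and it outputs $1$, $0$ or $c$ according as $T$ equals $1$, $-1$ or $0$.

Finally, we use the extractors of Guruswami, Umans and Vadhan \cite{GUV09}, with error $1/4$. For every constant $0<\alpha<1$ and all $1\leq\ell\leq n$ there is a function
\[
\Ext:\{0,1\}^n\times\{0,1\}^d\to\{0,1\}^m,\qquad d=\mathcal{O}(\log n),\quad m=\lceil(1-\alpha)\ell\rceil,
\]
uniformly computable in time polynomial in $n$, with the following property. If $x$ is uniform on a set $X$ with $|X|\geq2^\ell$, and $s$ is uniform and independent of $x$, then $\Ext(x,s)$ is within total variation distance $1/4$ of uniform. Writing $\Gamma(X)=\{\Ext(x,s):x\in X,\ s\in\{0,1\}^d\}$, we only need the consequence
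\begin{equation}\label{eq:disperse}
|X|\geq 2^\ell\quad\Longrightarrow\quad|\Gamma(X)|\geq\tfrac34\cdot2^m .
\end{equation}

\section{MAP-independence and safe sets}
\label{sec:Sets}

Fix a network, evidence $\mathbf{e}$ and an explanation $\mathbf{h^*}$. We call a set $\mathbf{R}$ of intermediate variables {\em irrelevant} if
\begin{equation}\label{eq:irr}
\pr(\mathbf{h^*},\mathbf{r},\mathbf{e})\geq\pr(\mathbf{h},\mathbf{r},\mathbf{e})
\quad\text{for all assignments $\mathbf{r}$ to $\mathbf{R}$ and $\mathbf{h}$ to $\mathbf{H}$.}
\end{equation}
This is strong MAP-independence in the sense of \cite{Kwisthout23}, with ties resolved in favour of $\mathbf{h^*}$. The networks in Theorem~\ref{thm:gap} have no ties, so its lower bounds do not depend on this convention. Summing \eqref{eq:irr} over some of the variables shows that subsets of irrelevant sets are irrelevant (cf.\ \cite{Renooij22,Valero23}). Irrelevance can be decided in \conppp: to refute it, guess $\mathbf{r}$ and $\mathbf{h}$ and compute both sides of \eqref{eq:irr} with the oracle.

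Unions of irrelevant sets need not be irrelevant. Let $U_0$ and $U_1$ be independent fair coins, and let their child $H$ be true with probability $7/8$ if they agree and $3/8$ if they differ. After observing either coin alone, $H$ is still true with probability $5/8$, but observing both may overturn this explanation. There are thus two maximal irrelevant sets, and choosing one of them amounts to choosing a bit. This is where the additional existential quantifier will come from.

As in \cite{Park04,Kwisthout23}, our networks simulate Boolean computations. The network $\bn_C$ of a circuit $C$ has a uniformly distributed binary root for each input and a deterministic node for each gate. The output gate is the only hypothesis variable, $\mathbf{h^*}=1$, and there is no evidence. For an assignment $r$ to some of the inputs, define the {\em bias}
\[
\beta_C(r)=2\,\pr(C=1\mid r)-1 .
\]
A set $R$ of inputs is {\em safe} for $C$ if $\beta_C(r)>0$ for every assignment $r$ to $R$. We use the same terms for formulas. By averaging, subsets of safe sets are safe. If no assignment to $R$ has bias zero, then $R$ is safe exactly when it is irrelevant in $\bn_C$. Note also that, when $C$ is the Boolean version of a signed circuit $T$ and $r$ assigns only inputs of $T$, the bias $\beta_C(r)$ is the average of $T$ over all completions of $r$.

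In a reduction, some variables are meant to be counted over. When the set $R$ can be chosen freely, something must keep these variables out of $R$. Our first tool does so. It splits each such variable into three shares, and lets each share occasionally dictate the output.

\begin{lemma}\label{lem:hide}
Given a circuit $C(u,z)$, one can construct in polynomial time a formula $\psi(u,w)$ with $\mathcal{O}(|C|)$ variables whose safe sets are exactly those safe sets of $C$ that consist of $u$-variables.
\end{lemma}

\begin{proof}
We first pass to a formula. Introduce variables $g_1,\ldots,g_t$ for the gates of $C$, with $g_t$ for the output, and one more variable $c$. Let $\chi$ be the conjunction of the $t$ gate equations, and let $\theta=(\chi\wedge g_t)\vee(\neg\chi\wedge c)$. For each $(u,z)$ exactly one $g$ satisfies $\chi$. Hence $\beta_\theta(r)=2^{-t}\beta_C(r)$ for each partial assignment $r$ to $u$.

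Let $q$ be the length of $z'=(z,g,c)$. Take the least positive $d$ with $2^d>3(q+d+1)$, and put $W=3(q+d+1)=\mathcal{O}(|C|)$. We use $q+d+1$ {\em virtual bits}: the bits of $z'$, the bits of a selector $\sigma\in[2^d]$, and a bit $c'$. Divide new variables $w_1,\ldots,w_W$ into triples, one for each virtual bit, and define that bit as the parity of its triple. Let
\[
\psi(u,w)=
\begin{cases}
\theta(u,z') & \text{if }\sigma=0,\\
w_\sigma & \text{if }1\leq\sigma\leq W,\\
c' & \text{if }\sigma>W.
\end{cases}
\]
Each parity has constant size, so $\psi$ is a formula of polynomial size.

If we fix $u$ and at most two of the $w_j$, each triple retains a free variable, and so the virtual bits remain uniform and independent. Given a partial assignment $r$ to $u$, every case $\sigma\neq0$ therefore contributes zero to the bias, and
\[
\beta_\psi(r)=2^{-d}\beta_\theta(r)=2^{-d-t}\beta_C(r).
\]
So a set of $u$-variables is safe for $\psi$ if and only if it is safe for $C$.

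Now condition only on $w_i=0$. By the same independence, the case $\sigma=0$ contributes $2^{-d}\beta_\theta(\varnothing)$, the case $\sigma=i$ contributes $-2^{-d}$, and every other case contributes zero. The total is at most $0$. Thus $\{w_i\}$ is not safe, and neither is any set that contains $w_i$.
\end{proof}

Our second tool removes the effect of averaging. It makes an unobserved variable behave as if it had been observed to be $0$. From here on we identify $u\in\{0,1\}^N$ with the set $B\subseteq[N]$ of positions where it equals $1$.

\begin{lemma}\label{lem:default}
Let $N=2^\nu$, and let $T(u,z)$ be a signed circuit with $\rho$ summation bits that represents a nowhere vanishing function $f$ on the subsets of $[N]$. One can construct in polynomial time a circuit $C$ of size $\mathcal{O}(|T|+N(\rho+\nu+1))$, with $u$ among its inputs, such that no partial assignment to $u$ has bias zero, and a set $R\subseteq[N]$ is safe if and only if $f(B)>0$ for all $B\subseteq R$.
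\end{lemma}

\begin{proof}
Put $\lambda=\rho+\nu+2$ and $p=2^{-\lambda}$. With new inputs $c_{i,j}$, let $C$ be the Boolean version of
\[
T(u,z)\cdot\prod_{i\in[N]}\mathbf{1}\big[u_i\leq c_{i,1}\wedge\cdots\wedge c_{i,\lambda}\big].
\]
For $u=B$ this expression has average $2^{-\rho}p^{|B|}f(B)$. So if $r$ assigns $1$ to $B\subseteq R$ and $0$ to $R\setminus B$, then
\[
\beta_C(r)=2^{-\rho-N+|R|}\,p^{|B|}\sum_{B'\subseteq[N]\setminus R}p^{|B'|}f(B\cup B').
\]
The term with $B'=\varnothing$ is the non-zero integer $f(B)$. Since $|f|\leq2^\rho$ and $Np\leq1$, the other terms have total absolute value at most
\[
2^\rho\big((1+p)^N-1\big)\leq2^\rho\cdot2Np=\tfrac12 .
\]
Hence $\beta_C(r)$ is non-zero and has the sign of $f(B)$.
\end{proof}

\section{Formal problem definition and results}
\label{sec:Formal}

We start with the problems posed in \cite{Kwisthout23}, phrased in the terminology of the previous section.

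\dproblem{\maxmindep}
{A Bayesian network whose variables are partitioned into $\mathbf{H}$, $\mathbf{E}$, candidate variables $\IP$ and other intermediate variables $\IO$; assignments $\mathbf{h^*}$ and $\mathbf{e}$; a positive integer $k$}
{Does $\IP$ have an irrelevant subset of size at least $k$}

\noindent Whether $\mathbf{h^*}$ is given is immaterial for the complexity of this problem. It can be guessed along with the subset, and in our hard instances it is the unique MAP explanation. The threshold variant \maxmindep-D has a rational number $s$ as an additional input, and replaces \eqref{eq:irr} by the requirement that $\pr(\mathbf{h^*},\mathbf{r},\mathbf{e})>s$ for all $\mathbf{r}$.

\dproblem{\partamajsat}
{A Boolean formula $\psi$ and a positive integer $k$ smaller than its number of variables}
{Does $\psi$ have a safe set of size at least $k$}

We write $N=|\IP|$, and $\opt$ for the largest size of an irrelevant subset of $\IP$ (or $0$ if there is none). The complement of such a subset is a smallest {\em relevant} set, and has size $N-\opt$. To study the approximation of both quantities at once, we define the following promise problem for fixed rationals $0<a,b<1$.

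\dproblem{$(a,b)$-\gapmindep}
{As for \maxmindep, but without $k$. It is promised that $N^a+N^b\leq N$, and that either $\opt\geq N-N^a$ or $\opt<N^b$}
{Is $\opt\geq N-N^a$}

\subsection{Computational complexity}

We first settle the conjecture. Of our tools, this needs only Lemma~\ref{lem:hide}.

\begin{theorem}\label{thm:partition}
\partamajsat\ is \npnppp-complete.
\end{theorem}

\begin{proof}
Membership was observed in \cite{Kwisthout23}: guess the set and query an oracle for \amajsat.

For hardness, let $\phi(x,y,z)$ be an instance of \eamajsat\ with $n\geq2$. Let $u$ consist of the variables $y_1,\ldots,y_n$ and of $n$ pairs of new variables $v_{i,0},v_{i,1}$. Define
\[
f(u)=2^{n-1}+\sum_{x\in\{0,1\}^n}\big(2^n-\#\phi(x,y)\big)\prod_{i=1}^n\hat v_{i,x_i}
+2^n\sum_{i=1}^n\hat v_{i,0}\,\hat v_{i,1}.
\]
The middle term is the sum over $(x,z)$ of $\mathbf{1}[\neg\phi(x,y,z)]\prod_i\hat v_{i,x_i}$, and factors that are powers of two are obtained from unused summation bits. So $f$ is represented by a signed circuit that can be built in polynomial time. Let $C$ be its Boolean version. For a partial assignment $r$ to $u$, the bias $\beta_C(r)$ is a positive multiple of the average $\bar f(r)$ of $f$ over the completions of $r$. In this average, each term with an unassigned factor $\hat v_{i,j}$ vanishes.

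If $r$ sets $v_{i,0}=0$ and $v_{i,1}=1$ and nothing else, then $\bar f(r)=2^{n-1}-2^n<0$, because $n\geq2$. A safe set therefore contains at most one variable from each pair. It follows that a safe set of at least $2n$ of the $u$-variables must have the form
\[
R_x=\{v_{1,x_1},\ldots,v_{n,x_n},y_1,\ldots,y_n\}
\]
for some $x\in\{0,1\}^n$. For an assignment $r$ to $R_x$ we have
\begin{equation}\label{eq:transversal}
\bar f(r)=2^{n-1}+\big(2^n-\#\phi(x,y)\big)\prod_{i=1}^n\hat v_{i,x_i}.
\end{equation}
Let $\psi$ be the formula that Lemma~\ref{lem:hide} constructs from $C$, and let $k=2n$.

\smallskip\noindent$\Longrightarrow$\quad Suppose that $\#\phi(x,y)>2^{n-1}$ for all $y$. Then \eqref{eq:transversal} is positive for every $r$, so $R_x$ is a safe set of $\psi$ of size $k$.

\smallskip\noindent$\Longleftarrow$\quad Suppose that $\psi$ has a safe set of size at least $k$. By Lemma~\ref{lem:hide} it consists of $u$-variables and is safe for $C$, so it equals some $R_x$. For any $y$, choose the values of the $v_{i,x_i}$ so that the product in \eqref{eq:transversal} is $-1$. Positivity of $\bar f(r)$ then gives $\#\phi(x,y)>2^{n-1}$.
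\end{proof}

\maxmindep-D lies in \npnppp, and \partamajsat\ reduces to it \cite[Theorem~2]{Kwisthout23}. That reduction uses the network $\bn_\psi$, with all roots as candidates and $s=2^{-k-1}$.

\begin{corollary}\label{cor:D}
\maxmindep-D is \npnppp-complete, even with one binary hypothesis variable and no evidence.
\end{corollary}

We now turn to the gap problem. Here {\em every} moderately large set of candidates must be able to refute a \emph{no}-instance of \eamajsat. Two constructions make this possible.

The first lets us write any message by selecting a subset of a given set $R$, so that it can be read without knowledge of $R$. Coding problems of this kind have been studied for memories with stuck cells and for zero-fixing sources \cite{GS12,CS15}. A familiar Ramsey-type doubling argument suffices for our purposes. For $B\subseteq[N]$ with at least $3L$ elements $b_1<b_2<\cdots$, let $\rd_L(B)\in\{0,1\}^L$ be the string whose $j$-th bit is
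\[
\mathbf{1}\big[b_{3j-1}-b_{3j-2}\leq b_{3j}-b_{3j-1}\big].
\]
This string depends only on the $3L$ smallest elements of $B$.

\begin{lemma}\label{lem:write}
Let $N=2^\nu\geq2$ and let $R\subseteq[N]$ have at least $L(\nu+2)$ elements. Then every string in $\{0,1\}^L$ equals $\rd_L(B)$ for some $B\subseteq R$ with $|B|=3L$.
\end{lemma}

\begin{proof}
Take $L$ consecutive groups of $t=\nu+2$ elements of $R$. It suffices to show that each group $g_1<\cdots<g_t$ contains a triple that reads $0$ and a triple that reads $1$. If all its triples read $1$, then $g_{j+1}-g_1\geq2(g_j-g_1)$ for $2\leq j<t$. If all read $0$, then $g_t-g_{j-1}>2(g_t-g_j)$ for $2\leq j<t$. In both cases $g_t-g_1\geq2^{t-2}=N$, which is impossible.
\end{proof}

The second construction assigns to each possible witness $x$ a small set $D_x$, which will be the relevant set when $x$ is a valid witness. Every moderately large set should meet all but a few of the $D_x$. Following Wigderson and Zuckerman \cite{WZ99}, we join two copies of a disperser and discard the middle vertices of high degree.

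\begin{lemma}\label{lem:sets}
For every rational $0<\alpha<1$ there is a constant $c$ with the following property. Let $n\geq2$ and $1\leq\ell\leq\nu\leq n$, and put $K=2^\ell$ and $N=2^\nu$. Then there are sets $D_x\subseteq[N]$, for $x\in\{0,1\}^n$, such that:
\begin{enumerate}
\item[(a)] $|D_x|\leq n^cN/K^{1-\alpha}$ for all $x$;
\item[(b)] every $S\subseteq[N]$ of size $K$ is disjoint from $D_x$ for fewer than $K$ strings $x$;
\item[(c)] a circuit of size at most $n^cN$ that maps $x$ to the characteristic vector of $D_x$ can be built in time polynomial in $n$ and $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the extractor of Section~\ref{sec:Prelim}, and put $\Delta=2^d=n^{\mathcal{O}(1)}$ and $M=2^m\geq K^{1-\alpha}$. Regard each $i\in[N]$ as an $n$-bit string. Call an element of $\{0,1\}^m$ {\em light} if it lies in $\Gamma(\{i\})$ for at most $4N\Delta/M$ values $i\in[N]$. Since $\sum_i|\Gamma(\{i\})|\leq N\Delta$, at most $M/4$ elements are not light. Define
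\[
D_x=\{i\in[N]:\Gamma(\{i\})\cap\Gamma(\{x\})\text{ contains a light element}\}.
\]
Then $|D_x|\leq4N\Delta^2/M$, which gives (a).

Let $X\subseteq\{0,1\}^n$ and $S\subseteq[N]$ both have size $K$. By \eqref{eq:disperse}, $\Gamma(X)\cap\Gamma(S)$ has at least $M/2$ elements, so one of them is light. Hence $D_x$ meets $S$ for some $x\in X$, which gives (b).

For (c), compute the light elements of each $\Gamma(\{i\})$ in advance. The circuit computes the $\Delta$ values $\Ext(x,s)$ and, for each $i$, makes at most $\Delta^2$ comparisons with constants.
\end{proof}

\begin{theorem}\label{thm:gap}
Let $0<a,b<1$ be rational.
\begin{enumerate}
\item[(i)] If $a+b>1$, then $(a,b)$-\gapmindep\ is \npnppp-complete.
\item[(ii)] If $a+b\leq1$, then $(a,b)$-\gapmindep\ is \conppp-complete. It is already \conppp-hard to distinguish $\opt=N$ from $\opt<N^b$.
\end{enumerate}
For every fixed $\eta>0$, hardness holds for networks $\bn_C$ with at most $N^{1+\eta}$ nodes, in which the candidates are roots, $\mathbf{h^*}$ is the MAP explanation, and no assignment to a set of candidates produces a tie.
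\end{theorem}

\begin{proof}
{\em Membership.} For (i), guess a set of $N-\lfloor N^a\rfloor$ candidates and check its irrelevance with the oracle.

For (ii), put $t=\lfloor N^a\rfloor+2$ and partition $\IP$ into $t$ blocks of size at least $\lfloor N/t\rfloor$. Accept if the union of some two distinct blocks is irrelevant. If $\opt\geq N-N^a$, then a largest irrelevant set contains two whole blocks, so we accept. Conversely, acceptance implies
\[
\opt\geq2\lfloor N/t\rfloor=(2-o(1))N^{1-a},
\]
which is at least $N^b$ once $N$ exceeds a constant. Below that constant we instead test all subsets of size at least $N-N^a$. In either case, rejection is certified by guessing a violation of \eqref{eq:irr} for each of the polynomially many tested sets, and checking these violations with a \pp-oracle. So the accepted language is in \conppp.

\smallskip
{\em Hardness for (i): parameters.} Let $\phi(x,y,z)$ be an instance of \eamajsat. Since $a+b>1$, we can fix rationals $\kappa,\alpha\in(0,1)$ with
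\[
1-a<(1-\alpha)\kappa<\kappa<b .
\]
For a large integer constant $\gamma$, put
\[
\nu=\gamma\lceil\log_2n\rceil,\qquad N=2^\nu,\qquad K=2^{\lceil\kappa\nu\rceil},\qquad L=3nK .
\]
Then $n^\gamma\leq N\leq(2n)^\gamma$ and $N^\kappa\leq K\leq2N^\kappa$. By padding we may assume $\nu\leq n$ and $N^a+N^b\leq N$. Take the sets $D_x$ from Lemma~\ref{lem:sets}. Its constant $c$ does not depend on $\gamma$, so for sufficiently large $\gamma$ we have
\begin{align}
|D_x|&\leq n^cN^{1-(1-\alpha)\kappa}\leq N^a,\label{eq:small}\\
K+L(\nu+2)&\leq2N^\kappa\big(1+3n(n+2)\big)\leq N^b.\label{eq:room}
\end{align}

{\em The network.} We define a non-negative integer $\Phi(B)$ for each $B\subseteq[N]$. If $|B|<3L$, let $\Phi(B)=1$. Otherwise parse $\rd_L(B)$ as $K$ records $(x^j,y^j,q_j)$, $j\in[K]$, each consisting of three $n$-bit fields. Read the third field as an integer and replace it by $2^{n-1}$ if it is larger, so that $0\leq q_j\leq2^{n-1}$. Call $x$ {\em listed} if it equals some $x^j$, and let
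\begin{equation}\label{eq:penalty}
\Phi(B)=\sum_{j\in[K]}\big(\#\phi(x^j,y^j)-q_j\big)^2
+\sum_{x\in\{0,1\}^n}\mathbf{1}\big[x\text{ is not listed},\ D_x\cap B=\varnothing\big].
\end{equation}
Thus $\Phi(B)=0$ means that $B$ lists every witness $x$ whose set $D_x$ it avoids, and that it refutes each listed witness by a string $y$ and an exact count.

The function $f=2\Phi-1$ never vanishes. We claim that it is represented by a signed circuit with $\mathcal{O}(n)$ summation bits and of size $Nn^{\mathcal{O}(1)}$, where the exponent does not depend on $\gamma$. Sort the $N$ keys $(1-u_i,i)$ with Batcher's network of $\mathcal{O}(N\nu^2)$ comparators \cite{Batcher68}. This lists $B$ in increasing order. From the sorted list we obtain $\mathbf{1}[|B|\geq3L]$ and all records within the claimed size, since $3L\leq N$ by \eqref{eq:room}. Put
\[
\tau_j(z)=\phi(x^j,y^j,z)-\mathbf{1}[z<q_j]\in\{-1,0,1\}\qquad(z\in[2^n]).
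\]
Then $\sum_z\tau_j(z)=\#\phi(x^j,y^j)-q_j$, so the first sum in \eqref{eq:penalty} equals $\sum_{j,z,z'}\tau_j(z)\tau_j(z')$. Its summand is computed by selecting one record and evaluating $\phi$ twice. The summand of the second sum is computed by $K$ comparisons, the circuit of Lemma~\ref{lem:sets}(c), and $\mathcal{O}(N)$ further gates. We multiply both summands by $\mathbf{1}[|B|\geq3L]$ and add the function $\mathbf{1}[|B|<3L]$. This represents $\Phi$, and a constant number of further additions gives $f$. The claim follows.

Apply Lemma~\ref{lem:default} to obtain a circuit $C$, and output $\bn_C$ with $\IP=\{u_i:i\in[N]\}$ and all other intermediate nodes in $\IO$. The construction takes polynomial time. The network has $Nn^{\mathcal{O}(1)}$ nodes, which is at most $N^{1+\eta}$ for sufficiently large $\gamma$. There are no ties, and
\begin{equation}\label{eq:char}
R\subseteq[N]\text{ is irrelevant}\iff\Phi(B)\geq1\text{ for all }B\subseteq R .
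\end{equation}
As $\Phi(\varnothing)=1$, the value $\mathbf{h^*}=1$ is the unique MAP explanation.

\smallskip\noindent$\Longrightarrow$\quad Suppose that $x^*$ satisfies $\#\phi(x^*,y)>2^{n-1}$ for all $y$. Let $R=[N]\setminus D_{x^*}$, and consider $B\subseteq R$. If $|B|<3L$, then $\Phi(B)=1$. Otherwise there are two cases. If $x^*$ is not listed, it contributes $1$ to the second sum in \eqref{eq:penalty}. If $x^*=x^j$, then $\#\phi(x^j,y^j)>2^{n-1}\geq q_j$, so the first sum is positive. Hence $R$ is irrelevant, and $\opt\geq N-N^a$ by \eqref{eq:small}.

\smallskip\noindent$\Longleftarrow$\quad Suppose that $\phi$ is a \emph{no}-instance, and let $R\subseteq[N]$ be any set with $|R|\geq N^b$. Let $S$ consist of the $K$ largest elements of $R$. By Lemma~\ref{lem:sets}(b) there is a list $x^0,\ldots,x^{K-1}$, possibly with repetitions, that includes every $x$ with $D_x\cap S=\varnothing$. For each $j$ choose $y^j$ with $\#\phi(x^j,y^j)\leq2^{n-1}$, and let $q_j$ be this count. By \eqref{eq:room} and Lemma~\ref{lem:write}, some $B'\subseteq R\setminus S$ of size $3L$ encodes these $K$ records. Put $B=B'\cup S$. All elements of $S$ exceed those of $B'$, so $B$ encodes the same records, and the first sum in \eqref{eq:penalty} is zero. If $D_x\cap B=\varnothing$, then $D_x\cap S=\varnothing$ and $x$ is listed, so the second sum is zero too. By \eqref{eq:char}, $R$ is not irrelevant. Hence $\opt<N^b$.

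\smallskip
{\em Hardness for (ii).} Let $\phi(y,z)$ be an instance of \amajsat. Choose $\nu$ and $N$ as above, and let $L=2n$. For sufficiently large $\gamma$ we have $L(\nu+2)\leq N^b$. Let $\Phi(B)=1$ if $|B|<3L$. Otherwise parse $\rd_L(B)$ as a single record $(y,q)$, with $q$ capped at $2^{n-1}$, and let $\Phi(B)=(\#\phi(y)-q)^2$. Construct the network from $\Phi$ as before. Its size bound, the absence of ties, the uniqueness of $\mathbf{h^*}$ and \eqref{eq:char} all carry over.

In a \emph{yes}-instance $\Phi$ is positive everywhere, so $\opt=N$. In a \emph{no}-instance some $y$ has $\#\phi(y)\leq2^{n-1}$. By Lemma~\ref{lem:write}, every set of at least $N^b$ candidates has a subset $B$ that encodes $(y,\#\phi(y))$, and then $\Phi(B)=0$. So $\opt<N^b$.
\end{proof}

Part (ii) contains the hardness of the threshold problem \mindep-D \cite[Theorem~1]{Kwisthout23}, because in these networks $\opt=N$ holds exactly when $\pr(\mathbf{h^*},\mathbf{r})>2^{-N-1}$ for all assignments $\mathbf{r}$ to $\IP$. Part (i), with $k=N-\lfloor N^a\rfloor$, settles the maximization problem in its original form, which has no probability threshold.

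\begin{corollary}\label{cor:max}
\maxmindep\ is \npnppp-complete, even with binary variables, in-degree at most two, one hypothesis variable, and no evidence.
\end{corollary}

\subsection{Algorithm and approximability}

In this sub-section we assume that $\mathbf{h^*}$ is a MAP explanation, so that the empty set is irrelevant. The membership proof of Theorem~\ref{thm:gap}(ii) is an instance of the partitioning method for hereditary properties \cite{Halldorsson00}. As a search procedure, this method reads as follows.

\medskip
\begin{algorithm}[H]
\KwIn{A Bayesian network with $\mathbf{e}$, $\mathbf{h^*}$, and a set $\IP$ of $N$ candidates.}
\KwOut{An irrelevant subset of $\IP$.}
\For{$t=1,\ldots,N$}{
 partition $\IP$ into $t$ blocks of size at least $\lfloor N/t\rfloor$\;
 \If{some block $\mathbf{R}$ is irrelevant}{\Return{$\mathbf{R}$}\;}
}
\Return{$\varnothing$}\;
\caption{Block search for an irrelevant set}
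\label{alg:block}
\end{algorithm}
\medskip

The algorithm makes $\mathcal{O}(N^2)$ irrelevance tests, so it runs in polynomial time given an oracle for MAP. If $\opt\geq1$, then for $t=N-\opt+1$ some block lies inside a largest irrelevant set. The output then has size at least
\[
\Big\lfloor\frac{N}{N-\opt+1}\Big\rfloor\geq1 .
\]
In particular it is all of $\IP$ when $\opt=N$. It follows that the algorithm approximates both $\opt$ and $N-\opt$ within a factor $N$. When $N-\opt\leq N^a$, it finds an irrelevant set of size at least $(1-o(1))N^{1-a}$. These guarantees are weak, but the exponents cannot be improved.

\begin{corollary}\label{cor:approx}
For every $0<\varepsilon<1$, the following tasks are \npnppp-hard:
\begin{enumerate}
\item[(a)] approximating the size $\opt$ of a largest irrelevant set within a factor $|\mathbf{V}|^{1-\varepsilon}$;
\item[(b)] approximating the size $N-\opt$ of a smallest relevant set within a factor $|\mathbf{V}|^{1-\varepsilon}$;
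\item[(c)] approximating the size of a largest safe set of a formula with $v$ variables within a factor $v^{1-\varepsilon}$.
\end{enumerate}
Moreover, let $0<\varepsilon<a<1$ be rational. Unless $\npnppp=\pnppp$, no polynomial-time algorithm with an oracle for MAP finds an irrelevant set of size at least $N^{1-a+\varepsilon}$ in all instances with $N$ sufficiently large and $N-\opt\leq N^a$.
\end{corollary}

\begin{proof}
Choose a rational $0<\delta\leq\varepsilon/3$ and apply Theorem~\ref{thm:gap}(i) with $\eta=\delta$. Then $|\mathbf{V}|^{1-\varepsilon}\leq N^{(1+\delta)(1-\varepsilon)}\leq N^{1-2\delta}$, and by padding $N$ exceeds any given constant.

For (a), use the exponents $(1-\delta/2,\delta)$. In the two cases of the promise, $\opt\geq N/2$ and $\opt<N^\delta$, respectively. For (b), use the exponents $(\delta,1-\delta/2)$. In the two cases, $N-\opt\leq N^\delta$ and $N-\opt>N/2$. Each time the two bounds differ by a factor $N^{1-\delta}/2>N^{1-2\delta}$, so an approximation would separate the cases.

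For (c), apply Lemma~\ref{lem:hide} to the circuit used in (a). The resulting formula has $v=\mathcal{O}(N^{1+\delta})$ variables, so $v^{1-\varepsilon}=\mathcal{O}(N^{1-2\delta})$, and its largest safe set has size $\opt$.

Finally, given an algorithm as in the last statement, run it within its time bound and check the size and the irrelevance of its output with the oracle. This solves $(a,1-a+\varepsilon)$-\gapmindep\ in \pnppp.
\end{proof}

\section{Conclusion and future work}
\label{sec:Conclusion}

We have shown that choosing a largest irrelevant set is complete for the class one existential quantifier above that of verifying a given set, as Kwisthout expected. Both tasks retain their complexity under very coarse approximation, and the boundary between them is the line $a+b=1$. In the worst case, therefore, no method that makes polynomially many calls to a MAP solver can improve on Algorithm~\ref{alg:block} by a fixed power of $N$, unless $\npnppp=\pnppp$. Performance guarantees for the search methods of \cite{Renooij22,Valero23} will have to rest on properties of the networks to which they are applied.

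Our networks have small in-degree, but we place no bound on their tree-width. With bounded tree-width, inference is tractable and the maximization problem falls into $\Sigma_2^p$. It would be interesting to know whether the same line then separates co-$\mathsf{NP}$-complete from $\Sigma_2^p$-complete gap problems. Furthermore, Theorem~\ref{thm:gap} uses the freedom, provided for in \cite{Kwisthout23}, to exclude some intermediate nodes from the candidates. Theorem~\ref{thm:partition} and Corollary~\ref{cor:approx}(c) allow all variables of a formula to be chosen, but we do not know whether the full dichotomy holds in that setting, or when every intermediate node of a network is a candidate.

\begin{thebibliography}{99}

\bibitem{Batcher68} K.E. Batcher. Sorting networks and their applications. In: Proceedings of the AFIPS Spring Joint Computer Conference, pp.~307--314 (1968).

\bibitem{Choi12} A. Choi, Y. Xue, A. Darwiche. Same-decision probability: A confidence measure for threshold-based decisions. International Journal of Approximate Reasoning 53(9), 1415--1428 (2012).

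\bibitem{CS15} G. Cohen, I. Shinkar. Zero-fixing extractors for sub-logarithmic entropy. In: Proceedings of ICALP (2015).

\bibitem{FFK94} S.A. Fenner, L.J. Fortnow, S.A. Kurtz. Gap-definable counting classes. Journal of Computer and System Sciences 48(1), 116--148 (1994).

\bibitem{GS12} A. Gabizon, R. Shaltiel. Invertible zero-error dispersers and defective memory with stuck-at errors. In: Proceedings of APPROX-RANDOM (2012).

\bibitem{GUV09} V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. Journal of the ACM 56(4), article 20 (2009).

\bibitem{Halldorsson00} M.M. Halld\'orsson. Approximations of weighted independent set and hereditary subset problems. Journal of Graph Algorithms and Applications 4(1), 1--16 (2000).

\bibitem{Kwisthout23} J. Kwisthout. Motivating explanations in Bayesian networks using MAP-independence. International Journal of Approximate Reasoning 153 (2023). arXiv:2208.03121.

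\bibitem{Park04} J.D. Park, A. Darwiche. Complexity results and approximation strategies for MAP explanations. Journal of Artificial Intelligence Research 21, 101--133 (2004).

\bibitem{Renooij22} S. Renooij. Relevance for robust Bayesian network MAP-explanations. In: Proceedings of the 11th International Conference on Probabilistic Graphical Models, PMLR 186, pp.~13--24 (2022).

\bibitem{TUZ07} A. Ta-Shma, C. Umans, D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors. Combinatorica 27(2), 213--240 (2007).

\bibitem{Toran91} J. Tor\'an. Complexity classes defined by counting quantifiers. Journal of the ACM 38(3), 753--774 (1991).

\bibitem{Umans99} C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In: Proceedings of FOCS, pp.~465--474 (1999).

\bibitem{Valero23} E. Valero-Leal, C. Bielza, P. Larra\~naga, S. Renooij. Efficient search for relevance explanations using MAP-independence in Bayesian networks. International Journal of Approximate Reasoning 160, 108965 (2023).

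\bibitem{Wagner86} K.W. Wagner. The complexity of combinatorial problems with succinct input representation. Acta Informatica 23, 325--356 (1986).

\bibitem{Waeldchen21} S. W\"aldchen, J. Macdonald, S. Hauch, G. Kutyniok. The computational complexity of understanding binary classifier decisions. Journal of Artificial Intelligence Research 70, 351--387 (2021).

\bibitem{WZ99} A. Wigderson, D. Zuckerman. Expanders that beat the eigenvalue bound: Explicit construction and applications. Combinatorica 19(1), 125--138 (1999).

\end{thebibliography}

\end{document}
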